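# ORIENTING THE LANES OF A 3-EDGE-CONNECTED NETWORK WITH POLYLOGARITHMIC LOSS OF MULTI-COMMODITY FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Multi-commodity flow models often let the two directions of an edge share its capacity, whereas a lane of a real road has one direction, fixed before the traffic is known. This paper bounds the throughput lost by fixing the directions. The networks considered are undirected, consist of lanes of unit capacity (parallel lanes are allowed), and are constrained by these capacities only. If such a network has n nodes and is 3-edge-connected, then a single orientation carries every demand that the two-way network carries, with congestion O(log⁶ n log log n). Some of these networks force a factor Ω(log n), and 2-edge-connected networks can force a factor n − 1. Without any connectivity assumption, the same orientation is within a polylogarithmic factor of the best orientation for every round-trip demand, and its directed cycles contain a cycle basis of polylogarithmic congestion. A randomized polynomial algorithm finds the orientation.*

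## KEYWORDS

*Graph, Network, Multi-commodity Flow, Orientation, Cycle Basis, Linear Programming.*

## 1. INTRODUCTION

In the extended multi-commodity multi-cost network of Tran and Ho [1], opposite flows on a two-way edge share its capacity. Their algorithm ends by cancelling opposite flows for each source-target pair separately. Different pairs may still use an edge in different directions, and the division of the capacity changes with the demand. On a road, however, every lane receives one direction in advance. It is therefore natural to ask how much of the throughput promised by the shared-capacity model survives under one fixed choice of directions.

Classical orientation theorems answer this question for one commodity. Robbins [2] showed that every 2-edge-connected graph has a strongly connected orientation. Nash-Williams [3] kept half, rounded down, of the edge-connectivity of every pair. Seymour's 6-flow theorem [4] orients every bridgeless graph so that at least a sixth of each cut points each way, and single-source routing in such balanced digraphs is studied in [5]. Balance does not suffice for many commodities: in some 4-edge-connected Eulerian graphs, every Eulerian orientation loses a factor $\Omega(\sqrt n)$ (Proposition 3.3). The effect of orientation on distances and on flows over time is studied in [6] and [7]. In undirected graphs, cycle covers of low congestion are constructed in [8]. Freedman and Hastings [9] found cycle bases of congestion $O(\log^2 n)$, and Knauer [10] improved this to $O(\log n)$. These constructions do not require the cycles to agree with one orientation.

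This paper proves a multi-commodity orientation theorem. Every 3-edge-connected network of unit-capacity lanes, with no other constraints, has one orientation that preserves all multi-commodity flows within a polylogarithmic factor. We know of no earlier bound $n^{o(1)}$ for any constant edge-connectivity. The theorem follows from a directed form of the Freedman–Hastings result, which holds for every graph.

Section 2 sets up the model and the notion of a robust orientation. Section 3 states the main theorem and its limits. Section 4 uses linear programming duality to pass from robustness to flows. Section 5 constructs a robust orientation, and Section 6 bounds the running time.

## 2. LANE NETWORKS AND ROBUST ORIENTATIONS

A *lane network* is a loopless undirected multigraph $G=(V,E)$ with $n\ge4$ nodes. Each edge is a *lane* of capacity 1. The lanes joining the same two nodes form a *road*, so a road of integer capacity $c$ consists of $c$ lanes. Cuts and edge-connectivity are counted in lanes. An *orientation* $D$ turns each lane into an arc. Auxiliary graphs may have loops, and a loop counts as a cycle. The symbol $\delta(S)$ denotes the set of edges with exactly one end in $S$.

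Denote by $\mathcal C(G)$ the cycle space of $G$ over $\mathbb F_2$, and by $\operatorname{comp}(G)$ the number of components. For $Z\subseteq E$ set

$$r(Z)=\dim\mathcal C(G)-\dim\mathcal C(G-Z)=|Z|-\operatorname{comp}(G-Z)+\operatorname{comp}(G).\tag{1}$$

This is the rank of the coordinates $e\in Z$, viewed as linear functionals on $\mathcal C(G)$. Hence $r$ is monotone and subadditive, and $r(Z)\le|Z|$.

• **Lemma 2.1.** Let $Z\subseteq E$.

(i) There is a set $Z'\subseteq Z$ with $|Z'|=r(Z)$ such that every cycle meeting $Z$ meets $Z'$.

(ii) If $G$ is 3-edge-connected, then $r(Z)\ge|Z|/3$.

*Proof.* For (i), take a basis among the functionals $e\in Z$. For (ii), let $G-Z$ have $p$ components. If $p=1$, then $r(Z)=|Z|$. Otherwise at least three edges of $Z$ leave each component, so $p\le2|Z|/3$, and (1) applies. ∎

For an orientation $D$ and a set $F$ of arcs, let $Z_D(F)$ be the set of arcs of $D$ that lie on no directed cycle of $D-F$. It contains $F$. The components of $G-Z_D(F)$ are the strong components of $D-F$. The cycle space of a strongly connected digraph is spanned by its directed cycles, as a directed ear decomposition shows. Therefore the *deficiency*

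$$\operatorname{def}_D(F)=r(Z_D(F))\tag{2}$$

equals the codimension in $\mathcal C(G)$ of the span of the directed cycles of $D-F$.

The orientation $D$ is called *$K$-robust*, where $K\ge1$, if

$$\operatorname{def}_D(F)\le K|F|\qquad\text{for every set }F\text{ of arcs}.\tag{3}$$

Taking $F=\emptyset$ shows that a robust orientation of a 2-edge-connected graph is strongly connected.

• **Lemma 2.2.** $K$-robustness is preserved when arcs are subdivided into directed paths, and when the edges of a forest are contracted.

*Proof.* Both operations induce isomorphisms of cycle spaces. After subdivision, deleting $F$ destroys the same cycles as deleting at most $|F|$ original arcs. After contraction, a directed cycle avoiding $F$ becomes a closed directed trail avoiding $F$, which is a sum of directed cycles avoiding $F$. ∎

## 3. MULTI-COMMODITY FLOW PROBLEMS IN ORIENTED LANE NETWORKS

A *demand* is a finite list of triples $(s_j,t_j,q_j)$, each asking for $q_j>0$ units of flow from $s_j$ to $t_j$. It is *routable with congestion* $\rho$ if some fractional path flow meets it and puts at most $\rho$ units on each lane. In $G$, the two directions of a lane share this bound. In $D$, the paths must follow the arcs. A *round-trip demand* asks, for each $j$, for $q_j$ units from $s_j$ to $t_j$ and $q_j$ units from $t_j$ to $s_j$.

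A *return path* of an arc is a directed path from its head to its tail. The *congestion* of a family of paths or cycles is the largest number of its members that contain one lane.

• **Theorem 3.1.** There is a function $\rho=\rho(n)=O(\log^6 n\,\log\log n)$ such that every lane network $G$ with $n$ nodes has an orientation $D$ with the following three properties.

**(a)** If $G$ is 3-edge-connected, then every demand routable in $G$ with congestion 1 is routable in $D$ with congestion $\rho$. Moreover, one can choose a return path for each arc so that these paths have congestion at most $\rho-1$.

**(b)** Every round-trip demand routable with congestion 1 in some orientation of $G$ is routable in $D$ with congestion $\rho$.

**(c)** The space $\mathcal C(G)$ has a basis of directed cycles of $D$ with congestion at most $\rho$.

A randomized polynomial algorithm outputs such an orientation with probability at least $1-1/n$.

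The proof occupies Sections 4 and 5. For the maximal flow limited cost problem $(P)$ of [1], the theorem gives the following.

• **Corollary 3.2.** Consider an extended network whose edges are all two-way, whose real capacities $ce(e)\,ze(e)$ are integers, and whose cuts all have capacity at least 3. Assume that all costs are finite. Let $\sigma\ge1$ be such that every flow obeying the edge capacities also obeys the node capacities and the cost limit after division by $\sigma$. Then directing the lanes as in $D$ reduces the optimal value of $(P)$ by a factor of at most $\sigma\rho$. The orientation does not depend on the commodities.

*Proof.* An optimal flow defines a demand. Route it in $D$ by (a) and divide by $\sigma\rho$. ∎

◇ *Note.* The dependence on $\sigma$ cannot be dropped. Let a commodity travel from the head to the tail of a single-lane road. Give it cost 1 on that road and cost $M$ on every other edge, with cost limit 1. The two-way network carries one unit, while the oriented network carries at most $1/M$.

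The next proposition shows that the connectivity in (a) is best possible and that the loss cannot be constant.

• **Proposition 3.3.** Let the *reverse demand* of an orientation ask for one unit from the head to the tail of each arc. It is routable in $G$ with congestion 1. In the orientation itself, it requires congestion

(i) at least $n-1$, for every orientation of a cycle;

(ii) $\Omega(\log n)$, for every orientation of each graph in an infinite family whose edge-connectivity exceeds any prescribed constant;

(iii) at least $\sqrt n-2$, for every Eulerian orientation of each graph in an infinite family of 4-edge-connected 4-regular multigraphs.

*Proof.* If $G$ has girth $\gamma$, every return path has at least $\gamma-1$ arcs, so the average load is at least $\gamma-1$. This proves (i). For (ii), use the Cayley graphs of fixed degree and logarithmic girth from [11]. The edge-connectivity of a connected vertex-transitive graph equals its degree [12].

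For (iii), take a cycle with $2p$ nodes, the *rim*, where $p\ge3$. Join each pair of opposite nodes by a *rung*, which is a path of $p$ double edges. The graph has $n=p^2+p$ nodes and is 4-regular. Its cuts are even and no two edges disconnect it, so it is 4-edge-connected.

In an Eulerian orientation, the net flow along a rung is the same at every step, and equals $0$ or $\pm2$. If it is $\pm2$ on some rung, then the return path of each of the $2p$ arcs of that rung uses $p-1$ arcs of the same rung. Otherwise the rim is a directed cycle. Contracting the rungs then gives a doubled directed $p$-cycle, so the return path of each rim arc uses at least $p-1$ rim arcs. In both cases the congestion is at least $p-1\ge\sqrt n-2$. ∎

## 4. DUAL LENGTH PROBLEMS FOR ROBUST ORIENTATIONS

Assign a dual length $\ell(e)>0$ to each arc. Let $\Lambda=\sum_e\ell(e)$, and let $\operatorname{dist}$ denote distance in the whole digraph $D$. Set

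$$\lambda=\ln\ln(3\mathrm e n),\qquad\beta=18\lambda\ln(3n).\tag{4}$$

The first lemma is a form of Seymour's region growing [13], summed over all scales as by Even, Naor, Rao and Schieber [14]. We include the proof.

• **Lemma 4.1.** In any digraph $D$ with at most $n$ nodes, there are arc sets $F_x$, for $x>0$, such that $\int_0^\infty|F_x|\,dx\le\beta\Lambda$, and $\operatorname{dist}(u,v)\le x$ whenever $u$ and $v$ lie in one strong component of $D-F_x$.

*Proof.* Strong components can be treated separately, so let $D$ be strongly connected. Give each node the weight $w(v)=\Lambda/n+\sum_{e\ni v}\ell(e)$. The total weight is at most $3\Lambda$. We split the node set recursively into single nodes.

Let $U$ be a current set with at least two nodes. Choose $u,v\in U$ to maximize $R_U=\operatorname{dist}(u,v)$. For $0<\tau<R_U$, put

$$S_\tau=\{z\in U:\operatorname{dist}(u,z)\le\tau\},$$

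and let $c(\tau)$ count the arcs from $S_\tau$ to $U\setminus S_\tau$. An arc $e$ is counted on an interval of length at most $\ell(e)$. Hence

$$\frac\Lambda n+\int_0^\tau c\le w(S_\tau),\qquad\frac\Lambda n+\int_\tau^{R_U}c\le w(U\setminus S_\tau).\tag{5}$$

The function $\theta(y)=y\ln(\mathrm e\,w(U)/y)$ increases on $(0,w(U)]$. By (5) and a change of variable,

$$\int_0^{R_U}\frac{c(\tau)\,d\tau}{\theta(w(S_\tau))}\le\int_{\Lambda/n}^{w(U)}\frac{dy}{\theta(y)}\le\lambda .$$

The same bound holds with $U\setminus S_\tau$ in place of $S_\tau$. Adding the two bounds, we find $\tau$ such that, with $U'$ the lighter of the two sides,

$$R_U\,c(\tau)\le2\lambda\,\theta(w(U'))\le6\lambda\,w(U')\ln\frac{w(U)}{w(U')}.\tag{6}$$

Split $U$ at this $\tau$, and let $E_U$ be the set of the $c(\tau)$ counted arcs.

Charge the right side of (6) to the nodes of $U'$ in proportion to their weights. The sets containing a fixed node are nested, so its logarithms sum to at most $\ln(3n)$. Thus $\sum_UR_U|E_U|\le\beta\Lambda$. Define $F_x$ as the union of the $E_U$ with $R_U>x$. This gives the integral bound.

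A strong component of $D-F_x$ contained in a set $U$ with $R_U>x$ lies on one side of the split of $U$. Descending the recursion, it is a single node or lies in a set with $R_U\le x$. ∎

• **Lemma 4.2.** Let $D$ be $K$-robust. A round-trip demand routable with congestion 1 in some orientation $D'$ of $G$ is routable in $D$ with congestion $2K\beta$.

*Proof.* Pair the outward and homeward flows in $D'$. For each $j$, this gives closed directed walks through $s_j$ and $t_j$ of total weight $q_j$. Each lane carries total weight at most 1.

Fix $F$, put $Z=Z_D(F)$, and take $Z'$ from Lemma 2.1(i). Suppose that $s_j$ and $t_j$ lie in different strong components of $D-F$. Then each of their closed walks contains a lane of $Z$. This lane lies on a cycle contained in the walk, so the walk meets $Z'$. The sum of $q_j$ over all such $j$ is therefore at most $|Z'|\le K|F|$.

Apply this to $F=F_x$ and integrate over $x$. We obtain

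$$\sum_jq_j\max\{\operatorname{dist}(s_j,t_j),\operatorname{dist}(t_j,s_j)\}\le K\beta\Lambda.\tag{7}$$

By continuity, (7) holds for all $\ell\ge0$. By linear programming duality, a demand is routable with congestion $\rho$ exactly when its total demand-weighted distance is at most $\rho\Lambda$ for all $\ell\ge0$. ∎

The next lemma passes from weighted bounds to congestion by minimax and rounding, as Knauer [10] does for undirected bases. We use the following theorem of Chekuri, Vondrák and Zenklusen [15]. For any distribution on the bases of a matroid, there is a random basis with the same marginals and with this property: if its expected number of elements in a given set is at most $\mu$, then that number reaches $2\mu$ with probability at most $(\mathrm e/4)^\mu\le\mathrm e^{-\mu/3}$.

• **Lemma 4.3.** Let $D$ be $K$-robust with at most $n^2$ arcs, and set $\mu=3K(\beta+1)$. Then $\mathcal C(G)$ has a basis of directed cycles with congestion at most $2\mu$.

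*Proof.* Fix positive lengths and $x>0$. Put $F=F_x\cup\{e:\ell(e)>x\}$.

Let $C$ be a directed cycle of $D-F$, and let $o$ be a node of $C$. For each node $v$ of $C$, choose paths $P_v$ from $o$ to $v$ and $Q_v$ from $v$ to $o$ in $D$, each of length at most $x$. Over $\mathbb F_2$,

$$C=\sum_{(u,v)\in C}\big(P_u+(u,v)+Q_v\big)+\sum_{v\in V(C)}(P_v+Q_v).$$

Each term is a closed directed walk of length at most $3x$. So the directed cycles of length at most $3x$ span a subspace of codimension at most $K|F|$.

The directed cycles span $\mathcal C(G)$, by (3) for the empty set. Choose a basis among them greedily, in order of length. At most $K|F|$ of its members are longer than $3x$. Its total length is therefore at most

$$3K\int_0^\infty\big(|F_x|+|\{e:\ell(e)>x\}|\big)\,dx\le\mu\Lambda.\tag{8}$$

By continuity, such a basis exists for every $\ell\ge0$. The minimax theorem now gives a distribution on bases of directed cycles in which each arc has expected load at most $\mu$. Apply the rounding theorem to the linear matroid of the directed cycles. Since $n^2\mathrm e^{-\mu/3}<1$, some basis loads every arc by at most $2\mu$. ∎

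• **Lemma 4.4.** Let $G$ be 3-edge-connected, and let $\mathcal C(G)$ have a basis of directed cycles of $D$ with congestion $c$. Then the arcs have return paths of congestion at most $3c$. Every demand routable in $G$ with congestion 1 is routable in $D$ with congestion $3c+1$.

*Proof.* The restrictions of the basis cycles to a set $Z$ of lanes span a space of dimension $r(Z)$. By Lemma 2.1(ii), at least $|Z|/3$ basis cycles meet $Z$. Hall's theorem, applied to three copies of each cycle, assigns to every arc a basis cycle containing it, with at most three arcs per cycle. The rest of that cycle is the return path of the arc.

Given a flow in $G$, replace each backward use of an arc by its return path, and shorten the resulting walks to paths. Each return path receives at most one unit. ∎

## 5. ALGORITHM

### • IDEAS

It remains to construct a $K$-robust orientation with polylogarithmic $K$. The algorithm builds a hierarchy of strongly connected clusters. The difficulty is to keep the losses of successive levels from multiplying.

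We ensure that each cluster has only polylogarithmically many edges to the rest of its parent. When an arc inside a cluster is deleted, the analysis can then give up all these edges. An undamaged cluster only has to be strongly connected. As a result, the losses of the levels add.

The price is that the graph formed by the children of one cluster may be large. In that case it consists of highly connected *hubs* and a remainder without short cycles. We cut it into short ears and direct them at random.

The hierarchy resembles the decompositions into unbreakable pieces of [16]. The growth of ears recalls the closure argument in [4] and the tree contraction of Miller and Reif [17].

### • ALGORITHM

◇ **INPUT:** A lane network $G$ with $n$ nodes.

◇ **OUTPUT:** An orientation $D$ of $G$.

◇ **PROCEDURE**

Set

$$N=2n^2,\quad L=\lceil\log_2N\rceil,\quad g=44L,\quad a=96L,\quad d=400aL,\quad k=gd.\tag{9}$$

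**Step 1.** Form $G_0$ by keeping only the first two lanes of each road that has more than two. It has at most $N/2$ edges.

**Step 2.** Direct the bridges of $G_0$ arbitrarily. Call ORIENT$(X)$ for each 2-edge-connected component $X$ of $G_0$ with at least two nodes. Denote the result by $D_0$.

**Step 3.** Direct each single-lane road of $G$ as in $D_0$. On every other road, direct the lanes alternately one way and the other.

The procedure ORIENT$(X)$ is as follows.

1. Partition the nodes of $X$ by Lemma 5.1. Let $H$ be the *quotient*, obtained by shrinking each part to a node and discarding the edges inside parts.
2. If $\dim\mathcal C(H)\le k$, give $H$ any strongly connected orientation [2].
3. Otherwise suppress the nodes of degree 2, apply Lemma 5.2, and partition the edges into ears by Lemma 5.3. Make each ear a directed path or cycle, choosing its direction by an independent fair coin. Transfer the orientation back to $H$.
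4. Call ORIENT$(X[Y])$ for every part $Y$ with at least two nodes.

### • PROOF OF ALGORITHM

A *hub graph* is a connected bridgeless multigraph $J$ of minimum degree at least 3, with a set $T$ of nodes called *hubs*, such that:

- **(H1)** $J-T$ has no cycle of length at most $g$;
- **(H2)** no cut with fewer than $d$ edges separates two hubs.

**Lemma 5.1.** Let $X$ be 2-edge-connected with at least two nodes. Its nodes have a partition with the following properties.

(i) Each part has at most $|V(X)|/2$ nodes.

(ii) Each part $Y$ with at least two nodes induces a 2-edge-connected graph and satisfies $|\delta_X(Y)|\le k$.

(iii) The quotient $H$ has $\dim\mathcal C(H)\le k$, or it is a subdivision of a hub graph whose hubs are the nodes of degree at least $d$.

*Proof.* The partition into single nodes satisfies (i) and (ii). We show that, whenever (iii) fails, some parts can be merged while keeping (i) and (ii).

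The quotient $H$ is loopless and 2-edge-connected. For a set $S$ of its nodes, put $\operatorname{ex}(S)=\sum_{v\in S}(\deg v-2)$. All terms are nonnegative, and $\operatorname{ex}(V(H))=2\dim\mathcal C(H)-2$. Counting edges gives

$$|\delta_H(S)|\ge\operatorname{ex}(S)+2\qquad\text{if }S\ne\emptyset\text{ induces a forest}.\tag{10}$$

Suppose that (iii) fails. Then $\dim\mathcal C(H)>k$, so $H$ is not a cycle. Suppressing its nodes of degree 2 gives a graph that violates (H1) or (H2). In either case we find a set $S$ such that $|\delta_H(S)|\le k$ and both $H[S]$ and $H-S$ contain cycles.

If (H2) fails, take a cut of $H$ with fewer than $d$ edges that separates two hubs. Each side contains a node of degree at least $d$, so by (10) neither side is a forest.

If (H1) fails, let $S$ be the node set of the corresponding cycle of $H$. Then $|\delta_H(S)|\le\operatorname{ex}(S)\le gd=k$. If $H-S$ were empty or a forest, (10) would give $\operatorname{ex}(V(H))\le2k-2$. This contradicts $\dim\mathcal C(H)>k$.

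Replacing $S$ by its complement if necessary, assume that it represents at most half of the nodes of $X$. Let $Y$ be a 2-edge-connected component of $H[S]$ with at least two nodes. By maximality, each component of $H[S]-Y$ adjacent to $Y$ is joined to $Y$ by exactly one edge. Since $H$ has no bridge, that component also has an edge leaving $S$. Hence $|\delta_H(Y)|\le|\delta_H(S)|\le k$.

Merge the parts represented by $Y$. Their union induces a 2-edge-connected graph, because $H[Y]$ is 2-edge-connected and each part is a single node or 2-edge-connected. Thus (i) and (ii) persist, and the number of parts decreases. ∎

We next use Mader's splitting theorem [18]. Let $v$ be a node of degree at least 4 in a connected multigraph, incident with no bridge or loop. Then some two edges $vx,vy$ can be replaced by an edge $xy$ without changing the edge-connectivity between any two nodes other than $v$.

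**Lemma 5.2.** A hub graph with at most $N/2$ edges can be obtained, by contracting a forest, from a hub graph that has the same hubs and at most $N$ non-hubs, all of degree 3.

*Proof.* Let $v$ be a non-hub of degree at least 4. It has no loop, by (H1). Take edges $vx,vy$ from Mader's theorem, move their ends at $v$ to a new node $v'$, and add the edge $vv'$.

Without $vv'$, the new graph is a subdivision of the split graph, which is connected. So (H2) persists and $vv'$ is not a bridge. Contracting $vv'$ restores the old graph, so no other bridge appears and (H1) persists. Repeat the operation. A non-hub of degree $p$ finally yields $p-2$ nodes, giving at most $N$ in total. ∎

From now on, $J$ is a hub graph produced by Lemma 5.2. We build it up from $T$ by adding ears. An *ear* is a path whose two ends, possibly equal, are already built and whose interior nodes are new. An ear consisting of one edge is *trivial*.

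An ear $R'$ *rests on* $R$ if an end of $R'$ is an interior node of $R$. The *support* of an ear is the set consisting of that ear and all members of the supports of the ears on which it rests.

**Lemma 5.3.** The edges of $J$ can be partitioned into a sequence of ears with the following properties.

(i) Each ear has at most four edges.

(ii) Each ear belongs to at most $a$ supports.

(iii) Among any $t$ ears, at least $t/(5a)$ have pairwise disjoint supports.

*Proof.* We first show that every set $W$ of non-hubs satisfies

$$|E(J[W])|\le\tfrac{23}{22}|W|.\tag{11}$$

Suppose not. In $J[W]$, repeatedly delete a node of degree at most 1, or 22 consecutive nodes of degree 2 on a path. The violation of (11) persists, so a nonempty graph remains. A component of it is either a cycle with fewer than 22 nodes, or a subdivision of a multigraph of minimum degree at least 3 in which each edge becomes a path of at most 22 edges. That multigraph has at most $2^L$ nodes, so breadth-first search finds in it a cycle of length at most $2L$. Both cases contradict (H1).

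*Construction.* The ears are added in rounds. Let $W$ be the set of nodes not yet built. Call a node of $W$ *loose* if its degree in $J[W]$ is at most 2. A loose node has an edge to the built part.

The loose nodes induce paths and cycles, which we call *strings*. A string has at most two edges to the rest of $W$. It is *stuck* if it has exactly two such edges and at most three nodes. In one round we build all strings that are not stuck.

- Such a string with one node has two edges to the built part. They form an ear.
- A longer string is cut into consecutive blocks of two or three nodes. Each block becomes an ear, using an edge to the built part at each of its two end nodes.

When $W$ is empty, all unused edges are added as trivial ears.

*Number of rounds.* Let $J[W]$ have $n_i$ nodes of degree $i$, and let $p$ nodes be built in the round. All nodes of degree at most 1 are built. By (11),

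$$n_3=2|E(J[W])|-2|W|+n_1+2n_0\le|W|/11+2p.$$

There are at most $3n_3/2$ stuck strings. Hence

$$|W|-p\le\tfrac{11}2n_3\le|W|/2+11p,$$

and $p\ge|W|/24$. So there are at most $24L$ rounds.

*Supports.* Property (i) is clear. The interior of a new ear has at most one edge to the nodes still unbuilt after its round. For a string with at most three nodes, this holds because the string is not stuck. A longer string has at least two blocks, so no block contains both ends of the string.

Consequently, at most one nontrivial ear rests on a given ear, and it comes from a later round. The nontrivial ears thus form a rooted forest, in which the parent of $R$ is the nontrivial ear resting on $R$. The support of a nontrivial ear is its subtree.

Each interior node has only one edge outside its ear, so at most three ears rest on any ear. A nontrivial ear has at most $24L$ ancestors, counting itself. It belongs only to their supports and to the supports of trivial ears resting on them. A trivial ear belongs only to its own support. This proves (ii), since $4\cdot24L=a$.

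For (iii), define the *roots* of an ear to be the ear itself if it is nontrivial, and the at most two ears on which it rests if it is trivial. Two subtrees are nested or disjoint. So if the supports of two different ears meet, a root of one lies in the support of the other. By (ii), there are at most $2at$ such pairs among $t$ ears. Turán's theorem gives at least $t/(4a+1)\ge t/(5a)$ ears containing no such pair. ∎

We also use the cut-counting theorem of Karger and Stein [19]. In a $d$-edge-connected multigraph with at most $N$ nodes, at most $N^{2j}$ cuts have at most $jd$ edges, for each integer $j\ge1$.

**Lemma 5.4.** If the ears are directed independently at random, the resulting orientation of $J$ is $84a$-robust with probability at least $1-N^{-3}$.

*Proof.* Before any coin is tossed, fix a first end of each ear. Define the *anchor* $\alpha(v)\in T$ recursively. A hub is its own anchor, and an interior node of an ear has the anchor of the first end of that ear.

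Let $A$ be the multigraph on $T$ with one edge $\alpha(u)\alpha(v)$ for each ear with ends $u,v$. For $S\subseteq T$ we have $|\delta_A(S)|=|\delta_J(\alpha^{-1}(S))|$. By (H2), every cut of $A$ has at least $d$ edges.

Fix an ordered partition $\pi=(T_1,\dots,T_p)$ of $T$ into nonempty classes. Call an ear *split* if the anchors of its ends lie in different classes. Call it *tainted* if its support contains a split ear. The number $t(\pi)$ of tainted ears satisfies

$$t(\pi)\ge\frac12\sum_{i=1}^p|\delta_A(T_i)|.\tag{12}$$

For every outcome of the coins, the following holds.

$(*)$ *If $R$ is untainted and the anchors of its ends lie in $T_i$, then the support of $R$ contains a directed walk that starts in $T_i$, traverses $R$, and ends in $T_i$.*

This follows by induction along the sequence of ears. Each end of $R$ is a hub of $T_i$, or is interior to an earlier untainted ear whose end anchors lie in $T_i$. So it can be reached from $T_i$, and can reach $T_i$, within the support of $R$.

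*One partition.* Let $p\ge2$. By Lemma 5.3(iii), choose $b\ge t(\pi)/(5a)$ tainted ears with disjoint supports. In each of these supports, take the earliest split ear and call it a *test ear*. The test ears depend only on $\pi$. Their supports are disjoint, and they rest only on untainted ears.

A test ear *falls* if it is directed from the end anchored in the later class to the end anchored in the earlier class. By $(*)$, the support of a falling test ear contains a directed walk from some $T_i$ to some $T_j$ with $j<i$.

The test ears fall independently with probability $1/2$. By Hoeffding's inequality and (12), the probability that fewer than $b/4$ of them fall is at most

$$\mathrm e^{-b/8}\le\prod_{i=1}^p\exp\!\Big(-\frac{|\delta_A(T_i)|}{80a}\Big).\tag{13}$$

*All partitions.* Group the cuts of $A$ by their sizes in $[jd,(j+1)d)$. Since $d/(80a)=5L$ and $\mathrm e^{5L}\ge N^7$, cut counting gives

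$$y:=\sum_{\emptyset\ne S\subsetneq T}\exp\!\Big(-\frac{|\delta_A(S)|}{80a}\Big)\le\sum_{j\ge1}2N^{2j+2}N^{-7j}\le3N^{-3}.$$

The sum of (13) over all ordered partitions with $p\ge2$ is at most $\sum_{p\ge2}y^p\le N^{-3}$. So, with the stated probability, every $\pi$ has at least $t(\pi)/(20a)$ falling test ears. For $p=1$ this is automatic, because $t(\pi)=0$. Fix such an outcome.

*Robustness.* Let $F$ be any set of arcs. Order the strong components of $J-F$ topologically, and let $\pi$ be the ordered partition that they induce on $T$. A directed walk from a later class to an earlier class must use $F$. The supports of the test ears share no edges, so

$$t(\pi)\le20a|F|.\tag{14}$$

By Lemma 5.3(ii), at most $a|F|$ ears have an arc of $F$ in their support. Consider an untainted ear whose support avoids $F$. The walk in $(*)$ avoids $F$ and has both ends in one strong component of $J-F$. Hence every arc of this ear lies on a directed cycle of $J-F$.

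At most $21a|F|$ ears remain, each with at most four arcs. So $|Z_J(F)|\le84a|F|$, which implies (3). ∎

Call the graphs on which ORIENT is run *clusters*. There are at most $n$ of them. With probability at least $1-nN^{-3}\ge1-1/n$, every application of Lemma 5.4 succeeds. We assume this from now on.

**Lemma 5.5.** The orientation $D_0$ is $K_0$-robust, where $K_0=84ak\log_2n$.

*Proof.* By Lemmas 2.2 and 5.4, each quotient $H$ is strongly connected, and it is $84a$-robust or satisfies $\dim\mathcal C(H)\le k$. By induction from the smallest clusters, every cluster is strongly connected.

Fix $F$ and a cluster $X$ with quotient $H$. Let $F_X$ be the set of arcs of $F$ in $X$. Call a part *damaged* if it contains an arc of $F$. Let $F'$ consist of the arcs of $H$ that lie in $F$ or are incident with a damaged part. A damaged part has at least two nodes, so Lemma 5.1(ii) gives $|F'|\le k|F_X|$. For both kinds of quotient,

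$$\operatorname{def}_H(F')\le84ak|F_X|.\tag{15}$$

Indeed, when $\dim\mathcal C(H)\le k$, the left side is at most $k$, and it is zero if $F_X$ is empty.

Discarding the edges inside parts maps $\mathcal C(X)$ onto $\mathcal C(H)$. The kernel is the direct sum of the cycle spaces of the parts. A directed cycle of $H-F'$ visits only undamaged parts. These are strongly connected, so the cycle lifts to a directed cycle of $X-F_X$.

Thus the span of the directed cycles of $X-F_X$ has an image of codimension at most $\operatorname{def}_H(F')$. Its intersection with the kernel contains all directed cycles inside parts that avoid $F$. Counting dimensions gives

$$\operatorname{def}_X(F_X)\le\operatorname{def}_H(F')+\sum_{\text{parts }Y}\operatorname{def}_{X[Y]}(F_{X[Y]}).\tag{16}$$

By Lemma 5.1(i), an arc belongs to at most $\log_2n$ clusters. Bridges contribute nothing to the cycle space. Summing (15) through the recursion (16) proves the lemma. ∎

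**Lemma 5.6.** The orientation $D$ is $K$-robust, where $K=2K_0+4$. So is its restriction to $G_0$.

*Proof.* Fix $F$. Call a road with at least two lanes *closed* if $F$ contains all its lanes in one direction. Each direction has at least a third of the lanes of such a road. So the closed roads have at most $3|F|$ lanes in total.

Let $F_0$ consist of the single-lane roads in $F$ and the two lanes in $G_0$ of each closed road. Then $|F_0|\le2|F|$.

A road with at least two lanes that is not closed can be traversed both ways in $D-F$. Hence each lane of $Z_D(F)$ lies in $F$, lies on a closed road, or is a single-lane road in $Z_{D_0}(F_0)$. By (1), a set of single-lane roads has the same rank in $G$ and in $G_0$. Subadditivity gives

$$r(Z_D(F))\le|F|+3|F|+2K_0|F|.$$

The same argument applies with $G_0$ in place of $G$. ∎

*Proof of Theorem 3.1.* By (9), $K=O(\log^5n)$. Put $\mu=3K(\beta+1)$ and

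$$\rho=6\mu+7=O(\log^6n\,\log\log n).$$

Property (b) follows from Lemmas 5.6 and 4.2.

Apply Lemma 4.3 to the restriction of $D$ to $G_0$. For each road with lanes $e_1,\dots,e_c$, add the directed 2-cycles $\{e_i,e_{i+1}\}$ for $2\le i<c$. Each introduces one new lane, so the result is a basis of $\mathcal C(G)$. Its congestion is at most $2\mu+2$, which proves (c).

Lemma 4.4 now gives (a), since $3(2\mu+2)+1=\rho$. The running time is bounded in the next section. ∎

## 6. ALGORITHM COMPLEXITY

**Theorem 6.1.** Given the number of lanes of each road, the algorithm computes the number of lanes in each direction in $O(n^5\log^6n)$ operations.

*Proof.* All auxiliary graphs have $O(n^2)$ edges and at most $n$ hubs. Condition (H2) is tested by at most $n$ maximum flow computations from one fixed hub, each stopped after $d$ augmentations. This takes $O(n^3d)$ operations and returns a violating cut if there is one. In Lemma 5.1, at most $n$ breadth-first searches test (H1) within the same bound. The whole recursion makes $O(n\log n)$ merges.

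The quotients have disjoint edge sets, so Lemma 5.2 makes $O(n^2)$ steps in total. Each step tries at most $d^2$ pairs of edges, and keeps a pair that preserves (H2) and creates no bridge. The total is $O(n^5d^3)=O(n^5\log^6n)$. Building the ears and directing the lanes take fewer operations. ∎

◇ *Note.* Once $D$ is known, a routing of minimum congestion for any given demand is found by the usual arc-flow linear program.

## 7. CONCLUSIONS

For 3-edge-connected networks of unit-capacity lanes, sharing capacity between the two directions is worth only a polylogarithmic factor in throughput. One orientation, chosen without knowledge of the commodities, achieves this for all demands. In every lane network, the same orientation is within a polylogarithmic factor of the best orientation for each round-trip demand, and it has a directed cycle basis of polylogarithmic congestion.

The exponent is not settled: the worst-case loss in Theorem 3.1(a) lies between $\Omega(\log n)$ and $O(\log^6n\,\log\log n)$. The theorem does not cover edges whose directions are prescribed, or roads of widely different capacities that must each be directed as a whole. Node capacities and cost limits are covered only through the factor $\sigma$ of Corollary 3.2, and forbidden turns are not covered.
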